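# Maximal feedback delay for entanglement preparation in noisy qubit lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement-based feedback can create and protect entanglement, but the measurement record reaches the controller with a delay. We determine how the largest tolerable delay $\tau_{\max}$, optimised over all controllers, scales for $N$ qubits on a $D$-dimensional lattice. Each qubit depolarises at rate $\kappa$, the measured operators are Hermitian, and two-qubit terms are nearest-neighbour and freely controllable up to strength $J$. Let $g=J/\kappa$. On a chain, once $\kappa\tau\ge e^{C(1+g)}$, the state conditioned on the delayed record is exactly fully separable for every $N$. The exponential dependence on $g$ is necessary for long chains. For $D\ge2$ there is a transition: $\kappa\tau_{\max}$ is bounded when $g$ is small, and grows linearly in $N$ when $g$ is large, although the entanglement at such delays is very weak. For a Bell or GHZ target of fixed size in a large lattice, the threshold is sharp as $g\to\infty$ and lies at $\kappa\tau=(D/2+o(1))\log g$. The impossibility proof for chains uses a Lyapunov function on Pauli supports and a polymer expansion. The matching controllers have two steps and need no quantum filter.

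## 1 Introduction

Entangled states are the basic resource of quantum communication and computation, and decoherence degrades them continually. Measurement-based feedback can counteract this loss. The measurement reveals the effect of the noise, and a control Hamiltonian uses this information to restore the state.

Feedback stabilisation is well developed for measurement eigenstates [1] and for GHZ states [2]. Delay has been treated by Lyapunov–Krasovskii methods [3] and, in discrete time, by prediction [4]; see [5] for a recent review. Liu, Dong, Kuang, Petersen and Yonezawa [6] proposed two-step switching laws for preparing Bell and GHZ states with a constant delay, which they attribute to the computation of the filter. They left open how large a delay is acceptable, and what happens when it varies in time. These works analyse particular control laws. A designer also needs to know when *no* law can succeed, and whether more qubits can compensate for a slower loop. We study this form of the question, with independent depolarising noise added to the model.

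The closest limitations concern noisy circuits without feedback. Such circuits approach the maximally mixed state after a depth of order $\log N$ [7,8]. Sufficiently strong noise makes their entanglement short-ranged [9], and the entanglement between the halves of a noisy chain is $O(\log N)$ [10]. Nelson, Rajakumar and Gullans [11] used an inclusion–exclusion expansion to show that local circuits mix locally at constant depth, and a polymer expansion now gives efficient classical sampling in that regime [12]. These results do not decide whether a weakly noisy system is separable. Exact separability at a size-independent threshold is known for high-temperature Gibbs states [13].

We obtain three results. They concern qubits on a $D$-dimensional lattice with depolarising rate $\kappa$, Hermitian measured operators, and nearest-neighbour controls of strength at most $J=g\kappa$. The impossibility statements also allow one-body fields and collective one-body measurements of any strength.

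Firstly, on a chain the maximal delay is bounded independently of $N$, however weak the noise. For large $g$ and $N$,
$$c\min\{N,e^{cg}\}\le\kappa\tau_{\max}\le\min\{2N,e^{Cg}\}.$$
Beyond the upper bound, the state conditioned on the delayed record is an exact mixture of product states (Theorem 7).

Secondly, this uniform bound fails in every dimension $D\ge2$. There $\kappa\tau_{\max}$ is bounded for small $g$ and is of order $N$ for large $g$. For large $g$, entanglement that can be detected from a single copy survives until $\kappa\tau$ is close to $\frac12\log N$ (Theorem 8).

Thirdly, in the limit of large $g$, a Bell or GHZ state of fixed size can be maintained with high mean fidelity in a large lattice if $\kappa\tau\le(\frac D2-\varepsilon)\log g$. If $\kappa\tau\ge(\frac D2+\varepsilon)\log g$, the target qubits are almost maximally mixed under every controller (Theorem 10).

Section 2 gives the model and Section 3 constructs a two-step controller. Sections 4 and 5 treat chains and higher dimensions. Section 6 treats Bell and GHZ targets, and Section 7 concludes.

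## 2 System model and control task

The qubits occupy $\{1,\dots,L\}^D$, with $L\ge2$ and $N=L^D$. A *bond* $b$ is a pair of neighbouring sites. The filter state and the records obey
$$
\begin{aligned}
d\rho_t&=\Big(-i[H_t,\rho_t]+\sum_j\mathcal D[A_j(t)]\rho_t-\kappa\mathcal N\rho_t\Big)dt+\sqrt\eta\sum_j\mathcal H[A_j(t)]\rho_t\,dW_j,\\
dy_j&=dW_j+2\sqrt\eta\,\mathrm{Tr}(A_j(t)\rho_t)\,dt .
\end{aligned}\tag{1}
$$
There are finitely many Hermitian observables $A_j$, the efficiency is $\eta\in(0,1]$, and
$$\mathcal D[A]\rho=-\tfrac12[A,[A,\rho]],\qquad \mathcal H[A]\rho=A\rho+\rho A-2\mathrm{Tr}(A\rho)\rho .$$
The unmonitored noise is $-\mathcal N=\frac14\sum_x(\mathcal D[X_x]+\mathcal D[Y_x]+\mathcal D[Z_x])$, and $\kappa>0$. A Pauli string $P$ with support $S$ satisfies $\mathcal NP=|S|P$.

A *one-body* operator is a sum of single-qubit operators. The Hamiltonian is $H_t=H^{(1)}_t+\sum_bH_b(t)$, where $H^{(1)}_t$ is one-body and $H_b$ acts on $b$. Each $A_j$ either is assigned to a bond $b$ and acts only there (written $j\sim b$), or is one-body, like the observable $\sum_xa_xZ_x$ in [6]. We require
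$$2\|H_b(t)\|+2\sum_{j\sim b}\|A_j(t)\|^2\le J\quad\text{for every }b,\tag{2}$$
and put $g=J/\kappa$. The remaining one-body terms are bounded, but their size plays no role. The controllers that we construct use only terms obeying (2), and choose these terms freely.

Let $\mathcal F_t$ be generated by the records up to time $t$ and an independent random seed, with $\mathcal F_t=\mathcal F_0$ for $t<0$. A *controller with delay $\tau>0$* is any choice of $H_t$ and $A_j(t)$ that is progressively measurable for $(\mathcal F_{t-\tau})$. Define the *available state* and the *mean state* by
$$\hat\rho_t=\mathbb E[\rho_t\mid\mathcal F_{t-\tau}],\qquad\bar\rho_t=\mathbb E\rho_t .$$
The available state describes the qubits at time $t$, given all the information that has arrived. The filter state $\rho_t$ uses a part of the record that has not yet arrived, and our impossibility results do not concern it.

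A state is *separable* if it is a mixture of products of single-qubit states, and *entangled* otherwise. The *maximal delay* $\tau_{\max}$ is the supremum of the delays for which some controller makes $\bar\rho_t$ entangled at all large times, from every initial state. It is zero if there is no such delay. We prove upper bounds in a stronger form: $\hat\rho_t$ is almost surely separable for each $t\ge\tau$.

The Pauli strings are orthonormal for $\langle\xi,\xi'\rangle=2^{-N}\mathrm{Tr}(\xi^\dagger\xi')$, whose norm is $\|\cdot\|_2$. The unnormalised trace norm is $\|\cdot\|_1$. Unless stated otherwise, $c,C>0$ denote constants depending only on $D$ and $\eta$.

A *standard propagator* is the solution operator of
$$\dot\xi=\Big(\sum_bG_b(s)-\kappa\mathcal N\Big)\xi,\qquad G_b=-i[H_b,\cdot\,]+\sum_{j\sim b}\mathcal D[A_j],\tag{3}$$
with deterministic coefficients obeying (2). It is a unital channel, its Pauli matrix is real, and
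$$G_bI=G_b^*I=0,\qquad\mathrm{Re}\langle\xi,G_b\xi\rangle\le0,\qquad\|G_b\xi\|_2\le J\|\xi\|_2 .\tag{4}$$
Deleting bonds gives another standard propagator. So does taking the adjoint, which reverses time and the sign of $H_b$.

**Lemma 1.** *For every controller with delay $\tau$ and every $t\ge\tau$, the state $\hat\rho_t$ is almost surely an average of states $V\,U(\rho_{t-\tau})V^\dagger$. Here $V$ is a product of single-qubit unitaries and $U$ is a standard propagator of duration $\tau$.*

The proof is in the Appendix. It therefore suffices to prove the impossibility statements for standard propagators. We begin with two standard bounds.

**Lemma 2.** *Let $U$ be a standard propagator of duration $\tau$ on $n$ qubits, and let $\rho$ be a state. Then*
$$\|U\rho-2^{-n}I\|_1\le2\sqrt n\,e^{-\kappa\tau}.\tag{5}$$
*If $\kappa\tau\ge2n$, then $U\rho$ is separable.*

*Proof.* The channel $e^{-s\mathcal N}$ contracts the relative entropy to $2^{-n}I$ by the factor $e^{-2s}$ [8, Theorem 2.2 and Corollary 3.4]. The bond terms generate unital channels, which do not increase it. By the product formula, the relative entropy of $U\rho$ is at most $e^{-2\kappa\tau}n\log2$. Pinsker's inequality gives (5).

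Write $2^nU\rho=I+\sum_{P\ne I}c_PP$. By (4), $(\sum c_P^2)^{1/2}\le2^{n/2}e^{-\kappa\tau}$. If $\kappa\tau\ge2n$, then $\sum|c_P|\le2^{3n/2}e^{-\kappa\tau}\le1$. Hence $U\rho$ is a mixture of the separable states $2^{-n}(I\pm P)$. ∎

## 3 Two-step control with time delay

The first step polarises one qubit using one delayed bit. The second step is open-loop and turns this small polarisation into entanglement. In this section $g$ exceeds a sufficiently large constant. A fixed gate on a fixed number of neighbouring qubits takes time at most $C/J$, and the noise changes its channel by at most $C/g$.

### 3.1 Control design

**First step.** To *randomise* a qubit is to apply a fresh, uniformly random element of $\{I,X,Y,Z\}$. The noise commutes with single-qubit rotations, so on average this replaces the qubit exactly by $I/2$.

After randomising, measure $A=\frac12\sqrt J\,Z$ for the time $t_0=4/(\eta J)$ and store the sign of the increment of the record. Equation (1) is here the filter of a classical spin that flips at rate $\kappa/2$. Without a flip, the mean of the increment is two standard deviations from zero. The correlation between the stored sign and the final spin is therefore at least $0.95-2\kappa t_0\ge1/2$.

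Wait at least $\tau$, and flip the qubit if the sign was negative. If time $w$ has elapsed since the measurement, the mean state is now
$$\tfrac12(I+\beta Z),\qquad\beta\ge\tfrac12e^{-\kappa w}.\tag{6}$$

**Elementary moves.** Let $P,P'$ be anticommuting Pauli strings on one bond. The Hamiltonian $H_b=\frac{iJ}2P'P$ rotates $P$ towards $P'$ with angular velocity $J$. The noise preserves their span and damps each of them at rate $\kappa$ or $2\kappa$. The polar angle in this plane thus increases at rate at least $J-\kappa/2\ge J/2$.

Switch the pulse off when the angle reaches $\pi/2$. After a slot of length $\pi/J$, the string $P$ has become exactly $\lambda P'$, with $\lambda\ge e^{-2\pi/g}$. Two slots, called a *round*, implement either of the moves
$$\text{copy: }ZI\to XZ\to ZZ,\qquad\text{shift: }ZI\to XX\to IZ .$$
Moves on disjoint bonds run in parallel. A round that starts with a string of $n$ factors $Z$ multiplies its coefficient by at least $e^{-4\pi n/g}$.

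**Second step.** A *module* is a translate of the cube $\{0,\dots,3\cdot2^h-1\}^D$, where $h\ge1$. Put $m=2^{Dh}$, which is even. Randomise the module and polarise its corner qubit, so that the mean state is proportional to $I+\beta Z_0$.

For $j=h-1,\dots,0$, and for each axis in turn, copy every factor $Z$ and shift the copy to distance $3\cdot2^j$ along that axis. This ends with one $Z$ on each of the $m$ sites whose coordinates are multiples of three. The number of factors, summed over all rounds, is at most
$$\sum_{j=0}^{h-1}3D\,2^j\,2^{D(h-j)}=3Dm\sum_{j=0}^{h-1}2^{-(D-1)j}\le6D\nu m,\qquad\nu=\begin{cases}h,&D=1,\\1,&D\ge2.\end{cases}\tag{7}$$
The convergence of this sum for $D\ge2$ is the source of the difference between dimensions.

Each of the $m$ sites forms a triple with the next two sites along the first axis. Let
$$O=\frac{XXX+YYY+ZZZ}{\sqrt3},\qquad\Omega=O^{\otimes m}.$$
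The three terms anticommute, so $O^2=I$ and $\mathrm{Tr}\,O=0$. Some fixed three-qubit gate therefore conjugates $ZII$ to $O$. Apply the same pulse sequence for this gate to every triple, and then idle for time $1/(\kappa m)$.

Repeat the whole cycle periodically, with waiting time $\tau$ in the first step. Start at a time chosen uniformly from $[0,T_c]$, where $T_c$ is the length of the cycle.

### 3.2 Entanglement analysis

**Proposition 3.** *Every separable state $\sigma$ satisfies $|\mathrm{Tr}(\Omega\sigma)|\le3^{-m/2}$. There are constants $m_0,C_1$ with the following property. If $m\ge m_0$, $g\ge4C_1\nu$ and $\kappa\tau\le m/4$, then for $t\ge2T_c$ the mean state of the module is independent of $t$ and of the initial state, and*
$$\mu:=\mathrm{Tr}(\Omega\bar\rho_t)\ge c\,m^{-2}e^{-\kappa\tau-C_1\nu m/g}\ge2\cdot3^{-m/2}.\tag{8}$$
*In particular, this state is entangled.*

*Proof.* For three Bloch vectors $(x_i,y_i,z_i)$, the Cauchy–Schwarz inequality gives $|x_1x_2x_3+y_1y_2y_3+z_1z_2z_3|\le1$. This proves the first claim.

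For $t\ge2T_c$, the mean state is the average over the phase of the cycle. After the three-qubit gates, the state is proportional to $I+\beta'\tilde O^{\otimes m}$, with $\langle O,\tilde O\rangle\ge1-C/g$. By (6) and (7), $\beta'\ge ce^{-\kappa\tau-C\nu m/g}$. Idling multiplies the expectation of $\Omega$ by at least $e^{-3}$. Since $\kappa T_c\le Cm$, the idle interval occupies a fraction at least $cm^{-2}$ of the cycle.

The other phases contribute non-negatively. During the three-qubit gates and the next randomisation, the expectation of $\Omega$ is a positive multiple of the $m$-th power of a real number, and $m$ is even. At all remaining phases the state contains only strings with at most $2m$ non-identity factors, and these are orthogonal to $\Omega$.

This proves the first inequality in (8). Its right side is at least $cm^{-2}e^{-m/2}$. The second inequality follows for large $m$ because $\log3>1$. ∎

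## 4 Maximal delay for qubit chains

### 4.1 A separability criterion

In this subsection $D$ is arbitrary. Partition the lattice into *cells*, and call the bonds between different cells *cuts*. Let $U$ be a standard propagator. For a set $F$ of cuts, let $U^F$ be obtained by deleting the cuts outside $F$. Define
$$\Delta^E=\sum_{F\subseteq E}(-1)^{|E\setminus F|}U^F,\qquad\text{so that}\qquad U=\sum_E\Delta^E .$$
In the Dyson series with respect to the cuts, $\Delta^E$ collects the terms in which exactly the cuts in $E$ occur. It factorises over the components into which $E$ joins the cells.

A *polymer* $\gamma$ is a connected set of cells, and $|\gamma|$ is their number. Let $R_\gamma$ be the completely depolarising channel on its qubits. For a single cell, put $K_\gamma=U_\gamma-R_\gamma$, where $U_\gamma$ is the propagator of the isolated cell. For $|\gamma|\ge2$, let $K_\gamma$ be the sum of the maps $\Delta^E$ of the isolated system $\gamma$, over all sets $E$ of its cuts that connect $\gamma$. Then
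$$U=\sum_\Gamma\Big(\bigotimes_{\gamma\in\Gamma}K_\gamma\Big)\otimes R_{\Gamma^c},\qquad K_\gamma I=K_\gamma^*I=0 .\tag{9}$$
Here $\Gamma$ runs over families of disjoint polymers, and $\Gamma^c$ is the set of uncovered cells. Put
$$z_\gamma=\sum_{P,Q}|\langle Q,K_\gamma P\rangle|,$$
where $P,Q$ are Pauli strings on $\gamma$.

The next lemma uses the positivity argument behind the Lovász local lemma, in the form developed by Shearer and Dobrushin; see [14,15].

**Lemma 4.** *If $\sum_{\gamma\ni x}2^{|\gamma|}z_\gamma\le1$ for every cell $x$, then $U$ maps every state to a separable state.*

*Proof.* Discard the polymers with $z_\gamma=0$. If $\gamma$ contains $n$ qubits, then $M_\gamma=R_\gamma+K_\gamma/z_\gamma$ is a convex combination of the maps
$$\xi\mapsto2^{-n}\big(\mathrm{Tr}(\xi)I\pm\mathrm{Tr}(P\xi)Q\big),\qquad P,Q\ne I .$$
Such a map measures $P$, obtains $\omega=\pm1$, and prepares the separable state $2^{-n}(I\pm\omega Q)$. Every tensor product of maps $M_\gamma$ and $R$ therefore has only separable outputs.

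Substituting $K_\gamma=z_\gamma(M_\gamma-R_\gamma)$ in (9) gives
$$U=\sum_\Gamma\Xi(\Gamma^c)\Big(\prod_{\gamma\in\Gamma}z_\gamma\Big)\Big(\bigotimes_{\gamma\in\Gamma}M_\gamma\Big)\otimes R_{\Gamma^c},$$
where $\Xi(B)$ is the sum of $\prod(-z_\gamma)$ over the families of disjoint polymers in $B$.

We show by induction on $|B|$ that $\Xi(B)\ge\frac12\Xi(B\setminus x)>0$ for $x\in B$, starting from $\Xi(\emptyset)=1$. For $x\in\gamma\subseteq B$, the induction hypothesis gives $\Xi(B\setminus\gamma)\le2^{|\gamma|-1}\Xi(B\setminus x)$. Hence
$$\Xi(B)=\Xi(B\setminus x)-\sum_{\gamma:\,x\in\gamma\subseteq B}z_\gamma\,\Xi(B\setminus\gamma)\ge\tfrac12\Xi(B\setminus x).$$
All coefficients in the expansion are thus non-negative. They sum to one because $U$ preserves the trace. ∎

### 4.2 Construction of the Lyapunov function

We estimate $z_\gamma$ with exponentially weighted norms, in the manner of Combes and Thomas [16]. A real function $f$ on sets of sites acts diagonally on Pauli strings through their supports. If $S\cap b\ne\emptyset$, let $\mathrm{osc}_bf(S)$ be the maximum minus the minimum of $f$ over the three sets $(S\setminus b)\cup S'$, where $\emptyset\ne S'\subseteq b$. Otherwise put $\mathrm{osc}_bf(S)=0$.

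**Lemma 5.** *Let $f(s,S)$ be continuously differentiable in $s$, and suppose that*
$$\partial_sf(s,S)+J\sum_b\big(e^{\mathrm{osc}_bf(s,S)}-1\big)-\kappa|S|\le\lambda$$
*for all $s$ and $S$. Then $e^{-\lambda s}\|e^{f(s)}\xi_s\|_2$ is non-increasing along (3).*

*Proof.* Fix a Pauli string outside $b$. Call the span of its 15 extensions that are non-trivial on $b$ a *$b$-class*. By (4), $G_b$ preserves every $b$-class and annihilates the strings that are trivial on $b$.

On one class, subtract a constant from $f$ so that $|f|\le\omega/2$, where $\omega=\mathrm{osc}_bf$. Then $\|e^{\pm f}-1\|\le e^{\omega/2}-1$, so $\|e^fG_be^{-f}-G_b\|\le J(e^\omega-1)$ on that class. Write $\zeta=e^f\xi=\sum_P\zeta_PP$. Using (4) again,
$$\mathrm{Re}\langle\zeta,e^fG_be^{-f}\zeta\rangle\le J\sum_P\big(e^{\mathrm{osc}_bf(\mathrm{supp}P)}-1\big)|\zeta_P|^2 .$$
Summing over $b$ and adding the diagonal terms gives $\frac12\frac d{ds}\|\zeta\|_2^2\le\lambda\|\zeta\|_2^2$. ∎

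Now let $D=1$. For a non-empty set $S$ with consecutive gaps $d_1,\dots,d_{|S|-1}$, put
$$|S|_r=r+\sum_i\min(d_i,r).$$
This is the length of $S+[0,r]$. We write $|P|_r=|\mathrm{supp}P|_r$. The next lemma shows that in a chain even weak noise eventually produces strong damping per unit of this length.

**Lemma 6.** *Let $r\ge2$, $v=4e^{37}J$ and $T=r(e^{36v/\kappa}-1)/v$. Every standard propagator $U$ of duration $T$ on a chain satisfies*
$$\|UP\|_2\le e^{-18|P|_r}\qquad\text{for all Pauli strings }P\ne I.$$

*Proof.* Define the smoothed quantities
$$\varphi_r(d)=-\log(e^{-d}+e^{-r}),\qquad V_r(S)=r+\sum_i\varphi_r(d_i),\qquad V_r(\emptyset)=0 .$$
For $r\ge2$ and integers $d\ge1$, we have $\frac12\min(d,r)\le\varphi_r(d)\le r$. Thus $\frac12|S|_r\le V_r(S)\le r|S|$.

Let $q(d)=(1+e^{r-d})^{-1}$. Then $q=\partial_r\varphi_r=1-\partial_d\varphi_r$, the function $q$ is increasing, and $q(d+1)\le e\,q(d)$. We claim that
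$$\mathrm{osc}_bV_r(S)\le1,\qquad\sum_b\mathrm{osc}_bV_r(S)\le4e\,\partial_rV_r(S).\tag{10}$$

Let $b=\{x,x+1\}$ meet $S$. Let $y<x$ and $z>x+1$ be the nearest points of $S\setminus b$ on each side. They may be infinite, with $\varphi_r(\infty)=r$ and $q(\infty)=1$. Up to a common constant, the three values of $V_r$ to be compared are
$$\varphi_r(z-x)-\varphi_r(z-x-1),\qquad\varphi_r(x+1-y)-\varphi_r(x-y),\qquad\varphi_r(1).$$
All are at most $1$. They are at least $1-q(z-x)$, $1-q(x+1-y)$ and $1-e^{1-r}\ge1-q(2)$, respectively. Therefore
$$\mathrm{osc}_bV_r(S)\le\max\{q(z-x),q(x+1-y)\}\le\min\{1,\ e\,q(d_-)+e\,q(d_+)\},$$
where $d_-$ and $d_+$ are the gaps of $S$ immediately to the left and right of $S\cap b$. A finite gap occurs in this way at most four times, and each of the two infinite gaps at most twice. Since $\partial_rV_r=1+\sum_iq(d_i)$, this proves (10).

For $0\le s\le T$, take
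$$f(s,S)=-\alpha(s)V_{r+vs}(S),\qquad\alpha(s)=36-\frac\kappa v\log\Big(1+\frac{vs}r\Big).$$
The function $\alpha$ decreases from $36$ to $0$, with $\alpha'=-\kappa/(r+vs)$. It follows that $\partial_sf\le\kappa|S|-\alpha v\,\partial_rV$. By (10),
$$J\sum_b(e^{\mathrm{osc}_bf}-1)\le Je^{36}\alpha\sum_b\mathrm{osc}_bV\le\alpha v\,\partial_rV .$$
Lemma 5 applies with $\lambda=0$ and gives $\|UP\|_2\le e^{-36V_r(\mathrm{supp}P)}\le e^{-18|P|_r}$. ∎

### 4.3 Separability analysis

**Theorem 7.** *Consider system (1)–(2) with $D=1$.*

*(a) There is an absolute constant $C$ such that, if $\kappa\tau\ge\min\{2N,e^{C(1+g)}\}$, then $\hat\rho_t$ is almost surely separable. This holds for every controller with delay $\tau$, every initial state and every $t\ge\tau$.*

*(b) If $g$ and $N$ exceed constants depending only on $\eta$, then $\kappa\tau_{\max}\ge c\min\{N,e^{cg}\}$.*

*Proof.* Steps 1–3 prove (a), and Step 4 proves (b).

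*Step 1: choice of cells.* Put $C_0=144e^{37}$ and $r=4+C_0g$. Take $T$ from Lemma 6, and let $\ell=\lceil8JT+3r\rceil$. Then
$$\kappa T\le36re^{C_0g}\le e^{C(1+g)},\qquad\ell\le12re^{C_0g},\qquad30\,\ell e^{-4r}\le1.\tag{11}$$
By Lemmas 1 and 2, it suffices to show that every standard propagator of duration $T$ has separable outputs, since a longer propagator ends with one of this duration.

Divide the chain into cells of $3\ell$ consecutive sites, with the last cell possibly shorter. A polymer $\gamma$ is an interval of $n$ cells. Fix strings $P,Q\ne I$ on $\gamma$. The number $\langle Q,K_\gamma P\rangle$ is a signed sum of $2^{n-1}$ matrix elements of standard propagators. Applying Lemma 6 to these propagators and their adjoints gives
$$|\langle Q,K_\gamma P\rangle|\le2^ne^{-18|P|_r},\qquad|\langle Q,K_\gamma P\rangle|\le2^ne^{-18|Q|_r}.\tag{12}$$

*Step 2: cuts far from the input.* Call a cut inside $\gamma$ *far* if its distance from $\mathrm{supp}P$ is at least $\ell$, and *near* otherwise. Let $m$ be the number of far cuts. We claim that
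$$|\langle Q,K_\gamma P\rangle|\le2^ne^{-3rm}.\tag{13}$$

This follows from (12) if $m=0$. Otherwise, fix which near cuts are present. The alternating sum over the far cuts retains the Dyson terms that contain every far cut. Sort these terms by the first occurrence of each far cut. The result is
$$\sum_{(e_1,\dots,e_m)}\int_{0<t_1<\dots<t_m<T}U_m(T,t_m)\,G_{e_m}(t_m)\cdots U_1(t_2,t_1)\,G_{e_1}(t_1)\,U_0(t_1,0)\,dt .\tag{14}$$
The sum is over orderings of the far cuts, and $U_j$ is the propagator with $e_{j+1},\dots,e_m$ deleted.

For a fixed ordering, define
$$\delta_e(S)=\min\{\ell,\mathrm{dist}(S,e)\},\qquad f_j=-\sum_{i>j}\delta_{e_i}.$$
We have $\mathrm{osc}_b\delta_e\le1$. This oscillation vanishes unless $b$ contains the point of $S$ nearest to the cut on one of its two sides, so at most four bonds contribute. The cuts are $3\ell$ apart, so each bond affects at most one $\delta_e$. Lemma 5 therefore applies to each $f_j$ with $\lambda=7Jm$, because $4(e-1)<7$.

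On every $e_j$-class, $f_j$ and $f_{j-1}$ are equal and constant. Hence $\|e^{f_j}G_{e_j}e^{-f_{j-1}}\|\le J$. Finally, $\|e^{f_0}P\|_2=e^{-\ell m}$ and $f_m=0$. The map (14), applied to $P$, thus has norm at most
$$m!\,\frac{T^m}{m!}\,J^me^{7JmT}e^{-\ell m}\le e^{(8JT-\ell)m}\le e^{-3rm}.$$
Summing over the choices of near cuts proves (13).

*Step 3: summation.* Each of the $n-1-m$ near cuts has a point of $\mathrm{supp}P$ at distance less than $\ell$. These points are more than $r$ apart, so $|P|_r\ge r(n-1-m)$. Also $|P|_r\ge r$, and therefore $rn\le rm+2|P|_r$. The geometric mean of the three bounds in (12) and (13) now gives
$$|\langle Q,K_\gamma P\rangle|\le2^ne^{-6|P|_r-6|Q|_r-rm}\le(2e^{-r})^ne^{-4|P|_r}e^{-4|Q|_r}.$$

Split $\mathrm{supp}P$ into clusters at the gaps of length at least $r$. A cluster of diameter $d$ contributes $r+d$ to $|P|_r$. Given its first site and its diameter, it carries at most $4^{d+1}$ strings. By (11),
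$$\sum_{P\ne I}e^{-4|P|_r}\le\Big(1+\sum_{d\ge0}4^{d+1}e^{-4(r+d)}\Big)^{3n\ell}\le\exp(15n\ell e^{-4r})\le e^{n/2}.$$
Thus $z_\gamma\le(2e^{1-r})^n\le8^{-n}$. A cell lies in at most $n$ intervals of length $n$, so
$$\sum_{\gamma\ni x}2^{|\gamma|}z_\gamma\le\sum_{n\ge1}n4^{-n}=\tfrac49 .$$
Lemma 4 proves (a).

*Step 4: the lower bound.* In Proposition 3, take the largest $h$ with $3\cdot2^h\le N$ and $h\le g/(4C_1)$. Then $2^h\ge\min\{N/6,\,2^{g/(4C_1)-1}\}$, which exceeds $m_0$ for large $N$ and $g$. The stationary mean state is entangled when $\kappa\tau=2^h/4$. ∎

## 5 Maximal delay in higher dimensions

For $D\ge2$, the spreading cost (7) is proportional to the size of the module. The gain in Proposition 3 then exceeds the loss at every size, provided that the noise is weak enough.

**Theorem 8.** *Consider system (1)–(2) with $D\ge2$. There are constants $0<g_1<g_0$ and $N_0$, depending only on $D$ and $\eta$, such that the following statements hold.*

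*(a) If $g\le g_1$ and $\kappa\tau\ge\log12$, then $\hat\rho_t$ is almost surely separable for every $N$, every controller with delay $\tau$ and every $t\ge\tau$.*

*(b) If $g\ge g_0$ and $N\ge N_0$, then $cN\le\kappa\tau_{\max}\le2N$.*

*(c) Fix $\varepsilon\in(0,\frac12)$. If $g\ge g_0/\varepsilon$ and $\kappa\tau\le(\frac12-\varepsilon)\log N$, some controller with delay $\tau$ achieves, from every initial state and at all large times,*
$$\min_{\sigma\text{ separable}}\tfrac12\|\bar\rho_t-\sigma\|_1\ge1-o(1)\qquad(N\to\infty).$$
*If $\kappa\tau\ge(\frac12+\varepsilon)\log N$, every controller satisfies $\|\hat\rho_t-2^{-N}I\|_1\le2N^{-\varepsilon}$ for $t\ge\tau$.*

*Proof.* *Step 1: strong noise.* Take single sites as cells, and use the $\ell^1$ norm of the Pauli coefficients. By (4), each column of $G_b$ has $\ell^1$ norm at most $\sqrt{15}J\le4J$. At most $2D|S|$ bonds act on a string with support $S$.

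Multiply each $G_b$ by a complex number $w_b$ with $|w_b|\le\Theta:=1/(8Dg)$, where $g$ is so small that $\Theta>1$. In every column, the damping $\kappa|S|$ still dominates the sum of the other terms. The resulting propagator is therefore an $\ell^1$ contraction, and it is analytic in the $w_b$.

The map $\Delta^E$ is its mixed difference between $w_b=1$ and $w_b=0$ for $b\in E$, with the other variables set to zero. Schwarz's lemma, applied to one variable at a time, bounds its $\ell^1$ operator norm by $(2/\Theta)^{|E|}$.

A connected set of $n$ bonds covers at most $n+1$ sites, which carry at most $4^{n+1}$ strings. At most $(2D)^{2n}$ such sets touch a given site, because each is traced by a walk of length $2n$. A single-site polymer has $z_\gamma=3e^{-\kappa\tau}$. Hence
$$\sum_{\gamma\ni x}2^{|\gamma|}z_\gamma\le6e^{-\kappa\tau}+\sum_{n\ge1}8^{n+1}(64D^3g)^n\le1$$
for small $g$ and $\kappa\tau\ge\log12$. Lemmas 1 and 4 give (a).

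*Step 2: weak noise.* The largest module that fits in the lattice has $m\ge N/6^D$. Since $\nu=1$, Proposition 3 applies for $g\ge4C_1$ and $\kappa\tau=m/4$. Together with Lemmas 1 and 2, this proves (b).

*Step 3: detectable entanglement.* Choose $m=2^{Dh}$ with $2\log N\le m<2^{D+1}\log N$. Run $M\ge cN/\log N$ disjoint modules with independent seeds. Their joint mean state is a product. With $g_0=2^{D+2}C_1$, inequality (8) gives
$$\mu\ge c(\log N)^{-2}N^{-1/2+\varepsilon/2},$$
so $M\mu^2\to\infty$.

Measure $\Omega$ in every module, and accept if the average outcome exceeds $3\mu/4$. In the mean state, the outcomes are independent signs of mean $\mu$. In a product of single-qubit states, they are independent signs with means at most $\mu/2$.

By Hoeffding's inequality, the test errs with probability at most $e^{-M\mu^2/32}$ in either case. The bound extends to mixtures of product states. The trace distance is thus at least $1-2e^{-M\mu^2/32}$. The last assertion of (c) follows from Lemma 1 and (5). ∎

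**Remark.** By (5), the entangled states at delays of order $N/\kappa$ are exponentially close to the maximally mixed state. Part (c) shows that the contrast with chains does not depend on such weak entanglement. For a fixed large $g$ and $\kappa\tau=\frac14\log N$, a long chain is exactly separable, while a large planar array can be almost perfectly distinguishable from every separable state.

## 6 Bell and GHZ states with time delay

Fix $k\ge2$ consecutive sites on a lattice line, and a Bell or GHZ state $\rho_d$ on them. The other qubits are auxiliary. Fix $\varepsilon,\delta\in(0,\frac12)$. In this section constants may also depend on $k,\varepsilon,\delta$, and $o(1)$ refers to $g\to\infty$.

### 6.1 Control design

The first step polarises many qubits weakly, as in (6). The second step concentrates this polarisation by reversible majority votes. This is a form of algorithmic cooling [17], which we analyse with the noise present.

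**Lemma 9.** *There is $\varepsilon'>0$ such that the following holds for all large $g$ and some integer $s\le g^{1-\varepsilon'}$. Suppose that the qubits of a cube of side $s$ are independent, each in the state $\frac12(I+\beta_0Z)$ with $\beta_0\ge\frac16g^{-D/2+\varepsilon}$. Then a randomised open-loop control of duration at most $Cs/J$ leaves one qubit with polarisation at least $1-\delta$.*

*Proof.* Choose an odd integer $a\ge5$ so large that
$$\theta:=\frac{(D/2-\varepsilon)\log a}{(D/2)\log a-\log2}<1,$$
and put $\varepsilon'=(1-\theta)/2$ and $n=a^D$. Let $\psi(\beta)$ be the mean of the majority of $n$ independent signs of mean $\beta$. This polynomial is increasing, satisfies $\psi(\beta)>\beta$ on $(0,1)$, and has
$$\psi(0)=0,\qquad\psi'(0)=n2^{1-n}\binom{n-1}{(n-1)/2}>\sqrt{n/2}.$$
The majority function is balanced, so some permutation of the $n$-qubit basis writes it in the first qubit.

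At level $j$, work in parallel in all subcubes of side $a^j$. Each consists of $n$ smaller cubes, whose corner qubits have polarisation $\beta_{j-1}$ and whose other qubits are maximally mixed. Bring these $n$ corner qubits together by successive swaps, and write their majority in the corner of the subcube. Then randomise all its other qubits, and apply $Z$ to the corner with probability $\frac12$. This restores the product form, with a new polarisation $\beta_j$. The level takes time at most $Ca^j/J$.

Without noise, the state of a subcube differs at each moment from the maximally mixed state by an operator $\xi$ with $\|\xi\|_1\le n\beta_{j-1}$. This operator acts as the identity outside at most $n+1$ qubits, so $\|\mathcal N\xi\|_1\le2(n+1)n\beta_{j-1}$. Duhamel's formula and contraction of the trace norm give
$$\beta_j\ge\psi(\beta_{j-1})-C\frac{a^j}g\,\beta_{j-1}.$$

While $a^j\le g^{1-\varepsilon'}$, the last term is $o(1)\beta_{j-1}$. There are thus constants $\beta_*>0$ and $\lambda>1$ such that, for large $g$:

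1. $\beta_j\ge\frac12\sqrt n\,\beta_{j-1}$ if $\beta_{j-1}\le\beta_*$;
2. $\beta_j\ge\lambda\beta_{j-1}$ if $\beta_{j-1}\le1-\delta$;
3. $\beta_j\ge1-\delta$ if $\beta_{j-1}\ge1-\delta$.

Hence $h=\lceil\theta\log_ag+C\rceil$ levels suffice. The side $s=a^h\le Cg^\theta$ is at most $g^{1-\varepsilon'}$ for large $g$, as the argument requires. ∎

### 6.2 Threshold analysis

**Theorem 10.** *Consider system (1)–(2), with $D\ge1$, $\eta$, $k$, $\varepsilon$ and $\delta$ fixed. The following statements hold for all sufficiently large $g$.*

*(a) If $\kappa\tau\le(\frac D2-\varepsilon)\log g$ and $L\ge g$, some controller with delay $\tau$ achieves $\mathrm{Tr}(\bar\rho_t(\rho_d\otimes I))\ge1-\delta$ for all $t\ge\tau+1/\kappa$, from every initial state.*

*(b) If $\kappa\tau\ge(\frac D2+\varepsilon)\log g$, then for every $L$, every controller with delay $\tau$ and every $t\ge\tau$, the marginal of $\hat\rho_t$ on the target is almost surely within $\delta$ of $2^{-k}I$ in trace norm.*

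*Proof.* *Step 1: the schedule.* Put $\delta_1=\delta/(3k)$, $p=\delta_1/\kappa$ and $B=\lceil\tau/p\rceil+1=O(\log g)$. Use Lemma 9 with $\delta_1$ in place of $\delta$. Place $B$ batches, each of $k$ cubes of side $s$, within distance $Cs\log g$ of the target. Since $L\ge g$, the cubes can be chosen disjoint from each other and from the target.

Divide time into periods of length $p$, starting at a uniformly random time in $[0,p]$. In period $i$, perform the following operations with batch $i\bmod B$, and then idle.

1. Flip its qubits according to the signs stored $B$ periods earlier.
2. Apply Lemma 9 in each of its cubes.
3. Exchange the $k$ output qubits with the target qubits, by swaps that return all other qubits to their places.
4. Apply a fixed gate that maps $|0\cdots0\rangle$ to the target state.
5. Randomise and measure all qubits of the batch, and store the signs.

In the first $B$ periods only operation 5 is performed, in its usual time slot. The five operations take time at most $Cs\log g/J=o(p)$. A sign is used at least $(B-1)p\ge\tau$ after its measurement, so the controller has delay $\tau$.

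*Step 2: the fidelity.* Consider the current period and the $B$ preceding ones. Replace each swap in operation 3 of these periods by an ideal instantaneous swap, followed by noise alone for the same duration. Each replacement changes the process by at most $C/g$ in diamond norm. The total change of the mean state is at most $CBs\log g/g=o(1)$.

The noise is the same at all sites, so in the modified process the exchanges do not disturb the waiting batches. By (6), operation 1 produces independent qubits with a common polarisation of at least
$$\tfrac12e^{-\kappa Bp}\ge\tfrac16g^{-D/2+\varepsilon}.$$
Lemma 9 applies, and the fidelity after operation 4 is at least $1-k\delta_1/2-o(1)$. During the rest of the period it decreases by at most $k\kappa p=k\delta_1$.

Any fixed $t\ge\tau+1/\kappa$ lies in a period with $i\ge B$. With probability $1-o(1)$ it lies in the idle part of that period. The mean fidelity is therefore at least $1-\delta/2-o(1)$, which proves (a).

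*Step 3: the converse.* Let $U$ be a standard propagator of duration $\tau$, and let $U_R$ retain only the bonds within distance $R$ of the target. We use the quasi-locality theorem for time-dependent local Lindblad generators [18]. For $g\ge1$, it gives
$$\|U^*\xi-U_R^*\xi\|\le Ce^{CJ\tau-cR}\|\xi\|$$
for every observable $\xi$ on the target.

Take $R=\lceil C'J\tau\rceil$, with $C'$ so large that the exponent is at most $-J\tau$. The retained region has at most $C(J\tau)^D$ qubits. Applying (5) to this region, the target marginal differs from $2^{-k}I$ by at most
$$Ce^{-J\tau}+C(g\kappa\tau)^{D/2}e^{-\kappa\tau}.$$
This tends to zero as $g\to\infty$, uniformly for $\kappa\tau\ge(\frac D2+\varepsilon)\log g$. Lemma 1 completes the proof. ∎

**Remark.** The results cover time-varying and uncertain delays in the information path. A controller whose delay never falls below $\tau$ is a controller with delay $\tau$, so the impossibility statements apply to it. The controllers constructed here run on a clock and need only that each stored sign arrives within time $\tau$.

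## 7 Conclusions

With depolarising noise, Hermitian measurements and bounded nearest-neighbour control, the tolerable feedback delay depends on the geometry and on the task. In a chain, all entanglement in the available state disappears beyond a delay that is independent of the number of qubits. In higher dimensions with weak noise, some entanglement survives delays proportional to the number of qubits. For a fixed Bell or GHZ target in a large lattice, the threshold is $(D/2+o(1))\kappa^{-1}\log(J/\kappa)$.

These limits are optimised over all controllers, and they do not give the delay margin of the particular laws in [6]. The constants in the exponents of Theorem 7 are far apart. It also remains open whether the bounded and linear regimes of Theorem 8 meet at a single value of $g$.

## Appendix: Proof of Lemma 1

For $s\in[t-\tau,t]$, the operators $H_s$ and $A_j(s)$ are $\mathcal F_{t-\tau}$-measurable. The stochastic integrals in (1) have bounded integrands and are martingales. Hence $\mathbb E[\rho_s\mid\mathcal F_{t-\tau}]$ solves the linear equation given by the drift of (1), starting from $\rho_{t-\tau}$. Fix a realisation of the coefficients on this interval.

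Let $A_j'$ be the one-body observables that are not assigned to bonds. Introduce independent auxiliary Wiener processes $w_j$, and solve
$$dV=\Big(-iH^{(1)}-\tfrac12\sum_jA_j'^2\Big)V\,ds-i\sum_jA_j'V\,dw_j,\qquad V_{t-\tau}=I .$$
By Itô's product rule, $V$ is the tensor product of the solutions of the corresponding single-site equations. Each of these solutions is unitary.

For each path of $V$, let $U_s$ be the propagator (3), with $H_b$ and the bond observables $A_j$ replaced by $V^\dagger H_bV$ and $V^\dagger A_jV$. These operators act on the same bonds and have the same norms, so $U_s$ is standard. Moreover, $\mathcal N$ commutes with conjugation by $V$.

Itô's formula now shows that $\mathbb E_w[V_s\,U_s(\rho_{t-\tau})V_s^\dagger]$ solves the same linear equation, with the same initial value. Uniqueness gives the claim at $s=t$. ∎
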